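# A Short Proof of the Sample Complexity Bound for Stochastic Shortest Path with a Generative Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the PAC bound of Tarbouriech, Pirotta, Valko and Lazaric for stochastic shortest path (SSP) problems with positive costs and a generative model. We give a short, self-contained proof for the same algorithm and the same range of parameters. If $v$ is the vector computed by optimistic value iteration, we check that, for a small $\lambda>0$, the potential $v-\lambda v^2$ decreases in expectation by almost the cost paid at each step of the true model. This one inequality shows that the output policy is both proper and near-optimal. It also shows that one of the three terms of the sampling budget can be deleted.

## 1. Introduction

A generative model lets a learner draw a transition from any state-action pair of a Markov decision process (MDP). For discounted MDPs, the number of draws needed to find an $\varepsilon$-optimal policy is well understood (Azar et al., 2013; Li et al., 2020; Zurek and Chen, 2026). SSP is harder because there is no prescribed horizon and a policy may fail to terminate. Tarbouriech et al. (2021) obtained the first bound in this setting. Their proof establishes properness with a simulation lemma and expands the error as an infinite series. It controls the series with a tail bound, an interval decomposition and a variance lemma, all from Cohen et al. (2020). Chen et al. (2023) later reached the minimax rate with a different algorithm, by reducing SSP to a finite-horizon problem and analyzing that problem.

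In this paper we prove the theorem of Tarbouriech et al. (2021) by examining a single transition. The estimation error of one transition is at most a small constant plus a small multiple of the mean squared increment of $v$. Replacing $v$ by a slightly concave function of $v$ cancels the second term. None of the tools listed above is needed, and the only concentration result is a binomial tail bound, which we prove.

The ingredients have classical roots. Bounding a total cost through the drift of a potential goes back to Foster (1953). Transforming a potential to bring in second moments is familiar from the work of Lamperti (1960). The squared value function also underlies the total variance bounds of Azar et al. (2013) and Li et al. (2020), and Zurek and Chen (2026) simplify the corresponding error decomposition for discounted MDPs. Our contribution is to put the square inside the potential, so that the total variance never has to be bounded and properness is not needed in advance.

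## 2. Preliminaries

**Stochastic shortest path (SSP).** An SSP-MDP has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, and an absorbing goal $g\notin\mathcal S$ of zero cost. Let $\mathcal S'=\mathcal S\cup\{g\}$. Action $a$ in state $s\in\mathcal S$ costs $c(s,a)\in[0,1]$, and the next state has law $p_{s,a}$ on $\mathcal S'$. We assume $SA\ge2$, since otherwise there is only one policy and nothing to learn.

A policy is a map $\pi:\mathcal S\to\mathcal A$. It is *proper* if it reaches $g$ almost surely from every state. Its value and the optimal value are
$$V^\pi(s)=\mathbb E\Big[\sum_{t\ge1}c(s_t,\pi(s_t))\,\Big|\,s_1=s\Big]\in[0,\infty],\qquad V^\star(s)=\min_\pi V^\pi(s).$$

**Assumption 1.** Some policy is proper.

We use the following notation.

- $B_\star=\max_s\min_{\pi\text{ proper}}V^\pi(s)<\infty$, and $B=\max\{1,B_\star\}$. Clearly $V^\star\le B_\star$.
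- $\Gamma\le S+1$ is the largest support size of a law $p_{s,a}$.
- $c_{\min}$ is the smallest cost on $\mathcal S\times\mathcal A$. It is positive except in Sect. 4.2.
- $q[f]=\sum_{y\in\mathcal S'}q(y)f(y)$ for a law $q$ and a function $f$ on $\mathcal S'$.

Value vectors vanish at $g$. Squares and inequalities of vectors are component-wise.

**Problem formulation.** The learner knows $c$ but not $p$. Each call to the generative model returns an independent draw from a chosen $p_{s,a}$.

**Definition 1.** An algorithm is *$(\varepsilon,\delta)$-optimal with sample complexity $N$* if, with probability at least $1-\delta$, it stops after at most $N$ calls and its output $\pi$ satisfies $\|V^\pi-V^\star\|_\infty\le\varepsilon$.

## 3. A First Step: Drift Lemma for SSP

The following lemma is the only statement about trajectories that we need. It is proved in App. C.

**Lemma 1 (Drift Lemma for SSP).** *Let $\pi$ be any policy and let $v:\mathcal S'\to[0,\Delta]$ with $v(g)=0$. Let $\kappa>0$ and $0\le\lambda<1/(2\Delta)$. Suppose that for each $s\in\mathcal S$ the increment $d_s(y)=v(y)-v(s)$ satisfies*
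$$p_{s,\pi(s)}\big[d_s-\lambda d_s^2\big]\le-\kappa\,c(s,\pi(s)).\tag{1}$$
*Then*
$$V^\pi\le\frac{v}{\kappa\,(1-2\lambda\Delta)}.$$

For comparison, the case $\lambda=0$ is the rescaling argument behind the SSP simulation lemma (Cohen et al., 2020; Tarbouriech et al., 2021). It tolerates only a one-step error that is small relative to the cost. With $\lambda>0$, an additional error of $\lambda\,p_{s,\pi(s)}[d_s^2]$ is tolerated at every step. The price is one factor $1/(1-2\lambda\Delta)$, whatever the length of the trajectory.

## 4. Main Result

We first recall the components of the algorithm of Tarbouriech et al. (2021). Given $n$ samples from each pair, let $\widehat p_{s,a}$ be the empirical laws and let $\widehat\Gamma\le\Gamma$ be their largest support size. Put
$$x=\frac{\log(SAn/\delta)}{n}.$$
The confidence set $\mathcal C_{s,a}$ consists of the laws $q$ on $\mathcal S'$ such that
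$$|q(y)-\widehat p_{s,a}(y)|\le4\sqrt{\widehat p_{s,a}(y)\,x}+28x\qquad\text{for all }y\in\mathcal S'.\tag{2}$$
Within these sets, the error has exactly the form that Lem. 1 tolerates (App. A).

**Lemma 2.** *On an event $\mathcal E$ of probability at least $1-\delta$, the following holds for all $n\ge1$ and all $(s,a)$. First, $p_{s,a}\in\mathcal C_{s,a}$. Second, for all $q\in\mathcal C_{s,a}$, all $\lambda,\Delta>0$ and all $d:\mathcal S'\to[-\Delta,\Delta]$,*
$$p_{s,a}\big[d-\lambda d^2\big]\le q[d]+\Big(\frac{16\widehat\Gamma}{\lambda}+96S\Delta\Big)x.\tag{3}$$

Planning uses extended value iteration (Tarbouriech et al., 2020). The procedure $\mathrm{EVI}(c,\mu)$ starts from $v_0=0$ and computes
$$v_{i+1}(s)=\min_{a\in\mathcal A}\ \min_{q\in\mathcal C_{s,a}}\big\{c(s,a)+q[v_i]\big\}.$$
At the first $j$ with $\|v_{j+1}-v_j\|_\infty\le\mu$, it returns $v=v_j$ and a policy $\pi$ attaining the minimum that defines $v_{j+1}$. It has the usual optimism property (App. B).

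**Lemma 3.** *On $\mathcal E$, for any $\mu>0$, $\mathrm{EVI}(c,\mu)$ stops and $0\le v\le V^\star$. Moreover, for each $s\in\mathcal S$ there is $q\in\mathcal C_{s,\pi(s)}$ with*
$$q[v]-v(s)\le-c(s,\pi(s))+\mu.\tag{4}$$

### 4.1 Strictly Positive Cost Function

The algorithm doubles a guess $\Delta$ of the range of $V^\star$. With $R=\Delta SA/(c_{\min}\varepsilon\delta)$, its allocation function is
$$\phi(\Delta)=\alpha\left(\frac{\Delta^3\widehat\Gamma}{c_{\min}\varepsilon^2}\log R+\frac{\Delta^2S}{c_{\min}\varepsilon}\log R+\frac{\Delta^2\widehat\Gamma}{c_{\min}^2}\log^2\frac{\Delta SA}{c_{\min}\delta}\right).\tag{5}$$
The original leaves the numerical constant $\alpha$ unspecified. Any fixed $\alpha\ge3\cdot10^4$ will do.

> **Algorithm 1** (Tarbouriech et al., 2021). For $\Delta=1,2,4,\dots$:
> 1. Add samples, one per pair at a time, until $n\ge\phi(\Delta)$, with $\widehat\Gamma$ computed from the current sample.
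> 2. Compute $(v,\pi)=\mathrm{EVI}\big(c,\ c_{\min}\varepsilon/(6\Delta)\big)$.
> 3. If $\|v\|_\infty\le\Delta$, return $\pi$.

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and let the costs lie in $[c_{\min},1]$ with $c_{\min}>0$. Then Algorithm 1 is $(\varepsilon,\delta)$-optimal with sample complexity*
$$\widetilde O\left(\frac{B^3\Gamma SA}{c_{\min}\varepsilon^2}+\frac{B^2S^2A}{c_{\min}\varepsilon}+\frac{B^2\Gamma SA}{c_{\min}^2}\right).$$
*If the third term of (5) is deleted, the algorithm remains $(\varepsilon,\delta)$-optimal and the third term of the bound disappears.*

The first assertion is the main theorem of Tarbouriech et al. (2021). They write $B_\star$ where we write $B=\max\{1,B_\star\}$. This convention is implicit in their proof, which uses $\Delta\le2B_\star$ although $\Delta\ge1$. It is also necessary. If every action leads directly to $g$ at cost $c_{\min}$, then $B_\star=c_{\min}$, and the bound written with $B_\star$ grows only polylogarithmically as $c_{\min}\to0$. Yet the first round alone draws more than $1/c_{\min}^2$ samples.

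**Proof sketch.** By optimism, the algorithm stops with $\Delta\le2B$. Let $\eta=\varepsilon/(6\Delta)$ and $\lambda=\eta/(2\Delta)$. The first two terms of (5) make the last term of (3) at most $\eta c_{\min}$. Combining (3) and (4) gives (1) with $\kappa=1-2\eta$. Lem. 1 then yields
$$V^\pi\le\frac{v}{(1-2\eta)(1-\eta)}\le v+6\eta\Delta\le V^\star+\varepsilon.$$
The full proof is in App. D.

### 4.2 Any Cost Function and Restricted Optimality

Tarbouriech et al. (2021) handle zero costs by perturbing them, and we record what this gives here. Let $T^\pi$ be the value of $\pi$ under unit costs, that is, its expected time to reach $g$. Put $D_s=\min_\pi T^\pi(s)$ and $D=\max_sD_s$.

For $\theta\in[1,\infty)$, let $\Pi_\theta$ be the set of policies with $T^\pi(s)\le\theta D_s$ for all $s$. It is nonempty, because one policy attains all the minima $D_s$ (Bertsekas and Tsitsiklis, 1991, Prop. 2). Define
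$$V^\star_\theta(s)=\min_{\pi\in\Pi_\theta}V^\pi(s),\qquad B_\theta=\max\{1,\|V_\theta^\star\|_\infty\}.$$

> **Algorithm 2.** Use fresh samples and confidence parameter $\delta/2$ in each phase.
> 1. Compute an estimate $\widehat D$ of $D$ as in App. E, and set $\nu=\varepsilon/(2\theta\widehat D)$.
> 2. Run Algorithm 1, without the third term of (5), with costs $\max\{c,\nu\}$ and accuracy $\varepsilon/2$.

**Theorem 2.** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $\theta\in[1,\infty)$, and let the costs lie in $[0,1]$. With probability at least $1-\delta$, Algorithm 2 returns a proper policy with $V^\pi\le V^\star_\theta+\varepsilon$, and its number of calls is*
$$\widetilde O\left(\frac{\theta DB_\theta^3\Gamma SA}{\varepsilon^3}+\frac{\theta DB_\theta^2S^2A}{\varepsilon^2}\right).$$

This secondary statement differs from the printed original, which we do not claim. The guarantee is one-sided, as in the original proof. The range is $B_\theta$ rather than $B_\star$, and it is squared in the second term, as substitution into Thm. 1 requires. Chen et al. (2023, Table 1) also quote the result with a restricted range. Finally, we use our own estimate of $D$.

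## 5. Discussion

The simplification comes from never comparing the values of a policy in two models. That comparison requires both values to be finite, so properness has to be established first. This preliminary step is the source of the $1/c_{\min}^2$ term in the original analysis. The comparison then requires summing standard deviations over a trajectory of random length, which calls for the tail bound and the intervals. Lem. 1 uses only the bounded vector $v$ that the algorithm has already computed, and it applies to any policy. For the same reason, no truncation to a finite horizon is needed.

We have not removed the factor $\Gamma$. The minimax rate is $B^3SA/(c_{\min}\varepsilon^2)$ up to logarithms, and Chen et al. (2023) attain it with another algorithm. Here $\Gamma$ enters because (3) holds for all functions $d$ at once. That uniformity is also why the dependence of $v$ and $\pi$ on the sample needs no further argument.

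## References

- M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91, 2013.
- D. P. Bertsekas and J. N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16, 1991.
- L. Chen, A. Tirinzoni, M. Pirotta and A. Lazaric. Reaching goals is hard: Settling the sample complexity of the stochastic shortest path. *ALT*, 2023. arXiv:2210.04946.
- A. Cohen, H. Kaplan, Y. Mansour and A. Rosenberg. Near-optimal regret bounds for stochastic shortest path. *ICML*, 2020.
- F. G. Foster. On the stochastic matrices associated with certain queuing processes. *Annals of Mathematical Statistics* 24, 1953.
- J. Lamperti. Criteria for the recurrence or transience of stochastic process I. *Journal of Mathematical Analysis and Applications* 1, 1960.
- G. Li, Y. Wei, Y. Chi and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900, 2020.
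- M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics* 10, 29–35, 1959.
- J. Tarbouriech, E. Garcelon, M. Valko, M. Pirotta and A. Lazaric. No-regret exploration in goal-oriented reinforcement learning. *ICML*, 2020.
- J. Tarbouriech, M. Pirotta, M. Valko and A. Lazaric. Sample complexity bounds for stochastic shortest path with a generative model. *ALT*, 2021. arXiv:2604.16111.
- M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

## Appendix A. High-probability Event

We use an inequality of Okamoto (1959). If $n\widehat p$ is binomial with parameters $(n,p)$ and $t>0$, then
$$\mathbb P\big(|\sqrt{\widehat p}-\sqrt p|>t\big)\le2e^{-nt^2}.\tag{6}$$
To see this, let $p,r>0$. The variable $(r/p)^{n\widehat p}$ has mean $(1+r-p)^n\le e^{n(r-p)}$. Markov's inequality therefore bounds $\mathbb P(\widehat p\ge r)$ when $r>p$, and $\mathbb P(\widehat p\le r)$ when $r<p$, by
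$$e^{-n(r\log(r/p)-r+p)}\le e^{-n(\sqrt r-\sqrt p)^2},$$
where we used $\log(r/p)\ge2(1-\sqrt{p/r})$. Now take $\sqrt r=\sqrt p\pm t$. The lower tail in (6) is empty if $\sqrt p\le t$, and the case $p=0$ is trivial.

**Proof of Lem. 2.** Attach to each pair an infinite i.i.d. sequence of next states, of which the algorithm has seen the first $n$. Let $\mathcal E$ be the event that
$$\Big|\sqrt{\widehat p_{s,a}(y)}-\sqrt{p_{s,a}(y)}\Big|\le2\sqrt x\qquad\text{for all }s,a,y,n.$$
By (6) and a union bound,
$$\mathbb P(\mathcal E^c)\le2SA(S+1)\sum_{n\ge1}\Big(\frac{\delta}{SAn}\Big)^4\le\delta,$$
since $(S+1)/(SA)^3\le3/8$ and $\sum_nn^{-4}<4/3$.

Assume $\mathcal E$ and drop the indices $s,a$. Component-wise,
$$|p-\widehat p|\le2\sqrt x\,\big(2\sqrt{\widehat p}+2\sqrt x\big)=4\sqrt{\widehat p\,x}+4x,$$
so $p\in\mathcal C$. For $q\in\mathcal C$, adding (2) and using $\mathcal E$ again gives
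$$|p-q|\le8\sqrt{\widehat p\,x}+32x\le8\sqrt{p\,x}\;\mathbf 1_{\{\widehat p>0\}}+48x.$$
Multiply by $|d|\le\Delta$, apply $8\sqrt{px}\,|d|\le\lambda pd^2+16x/\lambda$, and sum over the $S+1\le2S$ next states. At most $\widehat\Gamma$ of them have $\widehat p>0$, so
$$p[d]-q[d]\le\lambda\,p[d^2]+\frac{16\widehat\Gamma x}{\lambda}+96S\Delta x.\qquad\blacksquare$$

## Appendix B. Extended Value Iteration

**Proof of Lem. 3.** The update is monotone and $v_1\ge0=v_0$, so the iterates are nondecreasing. Let $\sigma$ be any policy. If $v_i\le V^\sigma$, then $p_{s,\sigma(s)}\in\mathcal C_{s,\sigma(s)}$ gives
$$v_{i+1}(s)\le c(s,\sigma(s))+p_{s,\sigma(s)}[V^\sigma]=V^\sigma(s),$$
with the convention $0\cdot\infty=0$. By induction, $v_i\le V^\star\le B_\star$ for all $i$. Hence the iterates converge and the procedure stops. Finally, the minimizing $q$ at state $s$ satisfies $c(s,\pi(s))+q[v_j]=v_{j+1}(s)\le v_j(s)+\mu$. $\blacksquare$

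## Appendix C. Proof of the Drift Lemma

**Proof of Lem. 1.** Let $U=v-\lambda v^2$, so that $0\le U\le v$. Fix $s\in\mathcal S$ and put $b=1-2\lambda v(s)\in[1-2\lambda\Delta,1]$. Expanding the square gives
$$U(y)-U(s)=b\,d_s(y)-\lambda d_s(y)^2\le b\,\big(d_s(y)-\lambda d_s(y)^2\big).$$
Averaging over $y$ and using (1), we obtain
$$p_{s,\pi(s)}[U]-U(s)\le-\kappa(1-2\lambda\Delta)\,c(s,\pi(s)).$$
This also holds at $g$, where both sides vanish. Summing over the first $H$ steps of a trajectory from $s$,
$$\kappa(1-2\lambda\Delta)\;\mathbb E\sum_{t=1}^Hc(s_t,\pi(s_t))\le U(s)-\mathbb E\,U(s_{H+1})\le v(s).$$
Let $H\to\infty$ and use monotone convergence. $\blacksquare$

## Appendix D. Proof of Thm. 1

We work on $\mathcal E$, so the rest of the argument is deterministic. We first combine the three lemmas.

**Lemma 4.** *Let $\eta\in(0,1/6]$, $\Delta>0$ and $(v,\pi)=\mathrm{EVI}(c,\eta c_{\min})$. Suppose that $\|v\|_\infty\le\Delta$ and*
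$$\Big(\frac{32\widehat\Gamma}{\eta}+96S\Big)\Delta\,x\le\eta\,c_{\min}.\tag{7}$$
*Then $v\le V^\star\le V^\pi\le(1+6\eta)\,v$. In particular $V^\pi$ is finite, so $\pi$ is proper.*

*Proof.* Let $\lambda=\eta/(2\Delta)$, fix $s$, and take $q$ from Lem. 3. By (3), (7) and (4),
$$p_{s,\pi(s)}\big[d_s-\lambda d_s^2\big]\le q[v]-v(s)+\eta c_{\min}\le-(1-2\eta)\,c(s,\pi(s)).$$
Lem. 1 and $\eta\le1/6$ give
$$V^\pi\le\frac{v}{(1-2\eta)(1-\eta)}\le\frac{v}{1-3\eta}\le(1+6\eta)\,v.$$
The inequality $v\le V^\star$ is part of Lem. 3. $\blacksquare$

**Number of samples.** By Lem. 3, $\|v\|_\infty\le B_\star$ in every round, so the algorithm stops with $\Delta\le2B$. Since $\phi$ increases with $\Delta$ and $\widehat\Gamma$, the number of calls is at most $SA\lceil\phi(2B)\rceil$ with $\Gamma$ in place of $\widehat\Gamma$. This is the stated bound, with or without the third term.

**Accuracy.** Consider the last round and let $\eta=\varepsilon/(6\Delta)\le1/6$. Once (7) is checked, Lem. 4 gives
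$$V^\star\le V^\pi\le v+6\eta\Delta\le V^\star+\varepsilon.$$
To check (7), put
$$M=\frac{\Delta^3\widehat\Gamma}{c_{\min}\varepsilon^2}+\frac{\Delta^2S}{c_{\min}\varepsilon}.$$
The left side of (7) equals $(192\widehat\Gamma\Delta^2/\varepsilon+96S\Delta)\,x$, which is at most $1152\,Mx\cdot\eta c_{\min}$. It thus suffices to show $Mx\le1/1152$.

We have $R\ge2$ and $\widehat\Gamma\le2S$, hence $SAM/\delta\le3R^3\le R^5$. The first two terms of (5) ensure that $t=n/M$ satisfies $t\ge\alpha\log R\ge2\cdot10^4$. Therefore
$$Mx=\frac{\log(SAM/\delta)+\log t}{t}\le\frac5\alpha+\frac{\log t}{t}\le\frac1{6000}+\frac1{2000}<\frac1{1152}.$$
The third term of (5) was not used, so both assertions of Thm. 1 follow. $\blacksquare$

## Appendix E. Proof of Thm. 2

We work on the events of Lem. 2 for the two phases, which together have probability at least $1-\delta$.

**Estimating the diameter.** For $\Delta=1,2,4,\dots$, sample until $x\le1/(2880S\Delta)$ and run EVI with unit costs and precision $1/6$. Stop when $\|v\|_\infty\le\Delta$, and output $\widehat D=2\|v\|_\infty$.

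By Lem. 3 this stops with $\Delta\le2D$, so it makes $\widetilde O(DS^2A)$ calls. Since $\widehat\Gamma\le2S$, condition (7) holds with $\eta=1/6$ and $c_{\min}=1$. Lem. 4 gives $v(s)\le D_s\le2v(s)$ for all $s$. Hence $D\le\widehat D\le2D$.

**Perturbing the costs.** A subscript $\nu$ denotes values under the costs $\max\{c,\nu\}$, which lie between $c$ and $c+\nu$. Each $\sigma\in\Pi_\theta$ is proper and satisfies
$$V^\sigma_\nu\le V^\sigma+\nu\theta D\le V^\sigma+\varepsilon/2.$$
Thus $V^\star_\nu\le V^\star_\theta+\varepsilon/2$, and the perturbed problem has $B\le2B_\theta$ and $1/c_{\min}\le4\theta D/\varepsilon$. By Thm. 1, the output $\pi$ is proper and
$$V^\pi\le V^\pi_\nu\le V^\star_\nu+\varepsilon/2\le V^\star_\theta+\varepsilon.$$
Substituting these bounds on $B$ and $1/c_{\min}$ into the two-term bound of Thm. 1 gives the stated number of calls, which also absorbs the first phase. $\blacksquare$
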